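\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TSC}{T_{\text{SC}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Simple Proof of the Latency Bounds\\ for Staircase Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master that outsources a private linear computation using a Staircase code can decode from the complete work of a few workers, or from the partial work of many. For independent and identically distributed (iid) exponential delays, Bitar, Parag and El Rouayheb bounded its mean waiting time from above and from below. Their proof rests on R\'enyi's representation of exponential order statistics. We prove the same bounds without that representation. The lower bound is obtained by adding the probabilities of disjoint events, each of which sets one deadline for each worker. The exponential law is needed only to evaluate the resulting products. The argument therefore also gives a lower bound on the tail of the waiting time for arbitrary iid delays, and it recovers the later bounds for colluding workers with shifted exponential delays.
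\end{abstract}

\section{Introduction}
A master holds a confidential matrix $A$ and asks $n$ untrusted workers to help compute a product $A\mathbf{x}$. Each worker multiplies $\mathbf{x}$ by a share that, on its own, reveals nothing about $A$. With threshold secret sharing, the master needs $k$ complete answers. With a Staircase code \cite{BR16}, a fraction $(k-1)/(m-1)$ of each of $m$ answers is enough, for any $m$ between $k$ and $n$. The waiting time $\TSC$ is thus a minimum of scaled order statistics of the workers' delays.

The main theorem of Bitar, Parag and El Rouayheb \cite{BPR17} bounds $\E[\TSC]$ on both sides when the delays are iid exponential. The lower bound is the harder half. It requires several order statistics to be large at once, and these are dependent. We avoid the dependence by placing the conditions on individual workers, whose delays are independent by assumption. The following example contains the whole idea.

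\begin{example}\label{ex:intro}
Let $n=3$ and $k=2$, and let the delays $T_1,T_2,T_3$ be independent and exponential with rate $1$. The master is still waiting at time $t$ exactly when at least two delays exceed $t$ and at least one exceeds $2t$. This holds in each row below, where $q=e^{-t}$.
\[
\begin{array}{ccc|c}
T_1 & T_2 & T_3 & \text{probability}\\ \hline
>t & >t & >2t & q^4\\
\leq t & >t & >2t & (1-q)q^3\\
>t & \leq t & >2t & (1-q)q^3\\
>t & >2t & \leq t & (1-q)q^3
\end{array}
\]
The rows are disjoint, because they disagree on who has finished by time $t$. Hence $\Pr(\TSC>t)\geq 3q^3-2q^4$. Integrating over $t$ gives $\E[\TSC]\geq 1/2$, which is the lower bound of \cite{BPR17} for this system.
\end{example}

{\em Related work:}
Staircase codes are due to Bitar and El Rouayheb \cite{BR16}. The delay analysis in \cite{BPR17} uses R\'enyi's theorem \cite{Renyi53} that the gaps between consecutive order statistics of an iid exponential sample are independent and exponential. The journal version \cite{BPR20} allows colluding workers and shifted exponential delays, and again invokes R\'enyi's theorem. These are the closest earlier proofs known to us. From \cite{BPR17} we keep the plan of integrating a lower bound on the tail, the values of the thresholds, and the final binomial expansion. We replace the probabilistic argument in between.

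Passing from order statistics to the unordered sample is a classical idea. For instance, Maurer and Margolin \cite{MM76} obtain exact formulas in this way by inclusion--exclusion. The computations we use for the upper bound and for the distribution of $\TSC$ are textbook ones \cite{DN03}.

{\em Contributions:}
\emph{(i)} We give a short, self-contained proof of both bounds of \cite[Theorem~1]{BPR17}, for all values of the parameters. Its new part is the choice of disjoint events in the lower bound.
\emph{(ii)} We show that these events bound the tail of the waiting time for any iid delays, and we deduce the bounds of \cite[Theorem~1]{BPR20}. For completeness, we also derive the integral formula of \cite[Theorem~2]{BPR17}.

\section{System Model}\label{sec:model}
We recall the part of the model of \cite{BPR17} that the delay analysis uses. Fix integers $2\leq k\leq n$ and a real number $\lambda>0$.

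{\em Delay model:} In an $(n,k)$ system, the workers complete their tasks at times $T_1,\dots,T_n$, which are iid with CDF $F(y)=1-e^{-(k-1)\lambda y}$, $y\geq0$. Let $T_{(1)}\leq\dots\leq T_{(n)}$ be these times in increasing order. Each worker proceeds through its task at constant speed, so the decoding rule above gives
\begin{equation}\label{eq:model}
\TSC=\min_{k\leq m\leq n}\frac{k-1}{m-1}\,T_{(m)}.
\end{equation}

{\em Normalization:} The normalized delays $X_r\triangleq(k-1)\lambda T_r$, $r=1,\dots,n$, are iid exponential with rate $1$, and
\begin{equation}\label{eq:W}
W\triangleq\lambda\TSC=\min_{k\leq m\leq n}\frac{X_{(m)}}{m-1}.
\end{equation}
By definition, $X_{(m)}>s$ exactly when fewer than $m$ of the $X_r$ are at most $s$. Our proof of the bounds uses no other fact about order statistics.

\section{Main Results}\label{sec:main}
Our main result is a new proof of the following theorem.

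\begin{theorem}[{\cite[Theorem~1]{BPR17}}]\label{thm:bounds}
Write $H_m=\sum_{r=1}^m 1/r$, with $H_0=0$. Every $(n,k)$ system with the exponential delays of Section~\ref{sec:model} satisfies
\begin{align}
\E[\TSC]&\leq\min_{k\leq d\leq n}\frac{H_n-H_{n-d}}{\lambda(d-1)},\label{eq:upper}\\
\E[\TSC]&\geq\max_{k\leq d\leq n}\sum_{i=0}^{k-1}\binom{n}{i}\sum_{j=0}^{i}\binom{i}{j}(-1)^j\frac{L(d,i,j)}{\lambda},\label{eq:lower}
\end{align}
where
\[
L(d,i,j)=\frac{2}{n(n-1)+d(d-1)-2(i-j)(d-1)}.
\]
\end{theorem}

\noindent{\em Discussion:} In our notation, the proof of \eqref{eq:lower} in \cite{BPR17} works with the event
\[
\{X_{(k)}>(d-1)t\}\cap\bigcap_{m=d+1}^{n}\{X_{(m)}-X_{(m-1)}>t\}.
\]
To find its probability one needs the law of $X_{(k)}$, the law of each gap, and the joint independence of all these variables. Our proof of \eqref{eq:lower} needs none of these, and it does not use memorylessness. It also explains the formula: $\binom{n}{i}$ counts events like the rows of Example~\ref{ex:intro}, and $t/L(d,i,j)$ is a sum of deadlines.

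Our events are not a partition of the event above. In Example~\ref{ex:intro}, where $d=2$, the delays $(3t,3t,3t)$ lie in the first row but violate the gap condition. The delays $(3t,3t/2,3t/2)$ lie in the event above but in no row.

The distribution of $\TSC$ can also be found by naming the workers.

\begin{theorem}[{\cite[Theorem~2]{BPR17}}]\label{thm:cdf}
In the same model, for $t\geq0$, let $A(t)$ be the set of all $(y_k,\dots,y_n)$ with $y_k\leq\dots\leq y_n$ and $y_m>t(m-1)/(k-1)$ for $k\leq m\leq n$. Then
\[
\Pr(\TSC\leq t)=1-n!\int_{A(t)}\frac{F(y_k)^{k-1}}{(k-1)!}\prod_{m=k}^{n}dF(y_m).
\]
\end{theorem}

General delays and colluding workers are treated in Section~\ref{sec:ext}.

\section{Proof of Theorem~\ref{thm:bounds}}\label{sec:proof1}
Fix $d\in\{k,\dots,n\}$. We bound $\E[W]=\lambda\E[\TSC]$.

\subsection{Upper bound}
We split the event $X_{(d)}>s$ according to the number $i<d$ of delays that are at most $s$, and integrate over $s$:
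\begin{align}
\E[X_{(d)}]&=\sum_{i=0}^{d-1}\binom{n}{i}\int_0^\infty(1-e^{-s})^i e^{-(n-i)s}\,ds\nonumber\\
&=\sum_{i=0}^{d-1}\frac{1}{n-i}=H_n-H_{n-d}.\label{eq:mean}
\end{align}
Here the substitution $u=e^{-s}$ gives a beta integral, equal to $i!\,(n-i-1)!/n!$. Since $W\leq X_{(d)}/(d-1)$, we obtain \eqref{eq:upper}.

\subsection{Lower bound}\label{sec:lower}
Fix $t>0$ and put $w_p=\max(p,d)-1$ for $p=1,\dots,n$. For each set $I$ of $i<k$ workers, fix in advance one list of all $n$ workers that begins with the members of $I$. Give the worker in position $p$ of this list the deadline $w_pt$. A worker $r$ \emph{meets} its deadline if $X_r$ is at most that deadline. Define
\[
B_I=\{\text{exactly the workers in $I$ meet their deadlines}\}.
\]

\emph{The events $B_I$ are disjoint.} The workers in $I$ have deadline $(d-1)t$, because $i<d$, and no deadline is earlier. So on $B_I$ we have $I=\{r:X_r\leq(d-1)t\}$.

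\emph{Each $B_I$ implies $W>t$.} Let $k\leq m\leq n$. The workers in positions $m,\dots,n$ are not in $I$, so they miss their deadlines, all of which are at least $(m-1)t$. Hence $X_{(m)}>(m-1)t$.

\emph{The probability of $B_I$ is a product.} Since $w_p=(p-1)+\max(d-p,0)$, the $w_p$ add up to $S=\binom{n}{2}+\binom{d}{2}$. Independence and the binomial theorem give
\begin{align*}
\Pr(B_I)&=\bigl(1-e^{-(d-1)t}\bigr)^i\,e^{-(S-i(d-1))t}\\
&=\sum_{j=0}^{i}\binom{i}{j}(-1)^j e^{-t/L(d,i,j)},
\end{align*}
because $1/L(d,i,j)=S-(i-j)(d-1)=\sum_{p>i-j}w_p>0$.

There are $\binom{n}{i}$ sets $I$ of size $i$. Integrating the inequality $\Pr(W>t)\geq\sum_{|I|<k}\Pr(B_I)$ over $t>0$ therefore gives \eqref{eq:lower}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:cdf}}\label{sec:proof2}
Ties have probability zero. There are $n!/(k-1)!$ ways to name, in order, the workers that finish in places $k,\dots,n$. Fix one, and condition on the delays $y_k,\dots,y_n$ of the named workers. By \eqref{eq:model}, they take these places and $\TSC>t$ exactly when $(y_k,\dots,y_n)\in A(t)$ and the other $k-1$ delays are below $y_k$. The last condition has probability $F(y_k)^{k-1}$. Integrating over $A(t)$ and summing over the choices gives $\Pr(\TSC>t)$, and the theorem follows.\hfill$\square$

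\section{Extensions}\label{sec:ext}
If up to $z$ workers may collude, the fraction in the decoding rule becomes $(k-z)/(m-z)$ \cite{BPR20}. The events $B_I$ handle this case for any delay distribution.

\begin{theorem}\label{thm:general}
Let $1\leq z<k\leq d\leq n$ be integers. Let $X_1,\dots,X_n$ be iid nonnegative random variables with CDF $G$. Put $W_z=\min_{k\leq m\leq n}X_{(m)}/(m-z)$ and $w_p=\max(p,d)-z$. Then, for every $t>0$,
\[
\Pr(W_z>t)\geq\sum_{i=0}^{k-1}\binom{n}{i}G(w_dt)^i\prod_{p=i+1}^{n}\bigl(1-G(w_pt)\bigr).
\]
\end{theorem}

\begin{proof}
Define $B_I$ as in Section~\ref{sec:lower}, with these $w_p$. On $B_I$ we have $I=\{r:X_r\leq(d-z)t\}$, so the events are disjoint. On $B_I$, for each $m\geq k$, the delays in positions $m,\dots,n$ exceed $(m-z)t$, so $W_z>t$. By independence, the right-hand side equals $\sum_{|I|<k}\Pr(B_I)$.
\end{proof}

In the shifted exponential model of \cite{BPR20}, the delays are $T_r=(c+X_r/\lambda)/(k-z)$, where $c\geq0$ and the $X_r$ are iid exponential with rate $1$. The waiting time is
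\[
\TSC=\min_{k\leq m\leq n}\frac{c+X_{(m)}/\lambda}{m-z}.
\]

\begin{corollary}[{\cite[Theorem~1]{BPR20}}]
In this model, for all integers $1\leq z<k\leq d\leq n$,
\begin{align*}
\E[\TSC]&\leq\frac{c}{d-z}+\frac{H_n-H_{n-d}}{\lambda(d-z)},\\
\E[\TSC]&\geq\frac{c}{n-z}\\
&\quad+\frac{1}{\lambda}\sum_{i=0}^{k-1}\sum_{j=0}^{i}\frac{(-1)^j\binom{n}{i}\binom{i}{j}}{(n-i+j)(d-z)+\binom{n-d+1}{2}}.
\end{align*}
\end{corollary}

\begin{proof}
We have
\[
\frac{c}{n-z}+\frac{W_z}{\lambda}\leq\TSC\leq\frac{c+X_{(d)}/\lambda}{d-z}.
\]
The upper bound follows from \eqref{eq:mean}. For the lower bound, apply Theorem~\ref{thm:general} with $G(s)=1-e^{-s}$ and note that
\[
\sum_{p=i+1}^{n}w_p=(n-i)(d-z)+\binom{n-d+1}{2}
\]
for $i<k$. Expanding $G(w_dt)^i$ by the binomial theorem and integrating over $t>0$ shows that $\E[W_z]$ is at least the double sum in the statement.
\end{proof}

\end{document}
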